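# Four Dimensions per Layer: When Data Reveal the Depth of an Infinitely Wide Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinitely wide networks with ReLU-like activations generate the same reproducing kernel Hilbert space at every depth. This leaves open whether data can distinguish their Gaussian process priors, and hence whether Bayesian model selection can find the depth. We answer this question for inputs on the sphere $\mathbb S^d$. For continuous activations whose only non-smoothness is at zero, we show that two networks with biases have equivalent priors exactly when their smoothness and $\lfloor d/4\rfloor+1$ explicit coefficients agree. Our main result gives the exact dimension in which the depth $L$ of a ReLU network is recovered: $d\ge 4L$ if each layer has its own unknown variances, $d\ge 8$ if the layers share them, and $d\ge1$ if there are no biases. With layerwise variances, no activation in our class allows more than $\lfloor d/4\rfloor$ depths to be recovered. Finally, we estimate the identifiable coefficients from noisy samples at rates that are minimax optimal for ReLU networks.

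## 1 INTRODUCTION

An infinitely wide network with Gaussian weights is a Gaussian process, called the NNGP (Neal, 1996; Lee et al., 2018). Its marginal likelihood is available in closed form. It is therefore a natural setting in which to test the proposal that architectures should be chosen by their evidence (MacKay, 1992). The most basic requirement is consistency: if the data come from a network of depth $L$, the evidence should eventually select $L$.

Existing theory does not decide whether this happens. The reproducing kernel Hilbert space (RKHS) of a ReLU kernel with biases does not depend on the depth (Bietti and Bach, 2021; Chen and Xu, 2021), and this extends to many other activations (Holzmüller and Schölpple, 2026). Equality of RKHSs is necessary for two Gaussian measures to be equivalent, but it is not sufficient. The answer depends on lower-order terms of the spectrum, and on whether a change of variances can imitate the effect of a layer on these terms.

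**Contribution.** Our main contribution is Theorem 6, which determines when the depth of a ReLU network is recovered.

- We characterize equivalence of NNGP priors with biases, across depths, variances and activations (Theorem 5).
- For ReLU and LeakyReLU, we find the exact dimension threshold at every depth, for layerwise variances, tied variances and bias-free networks (Theorem 6).
- For all activations in our class, we show that only finitely many depths are recovered under layerwise variances (Theorem 7).
- We derive estimation rates, with matching lower bounds for ReLU (Theorem 10).

Section 2 fixes the model. Sections 3–5 contain the results and a proof sketch. Implications and related work follow in Sections 6 and 7. Complete proofs are in the appendices.

## 2 PRELIMINARIES

Let $d\ge1$, equip $\mathbb S^d\subset\mathbb R^{d+1}$ with the uniform probability measure, and put
$$k:=\lfloor d/4\rfloor .$$
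Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on the sample size or the harmonic degree.

**Neural kernels.** The depth counts affine layers, so $L=2$ means one hidden layer.

**Definition 1.** Given an activation $\varphi$, weight variances $w_i>0$ and bias variances $b_i\ge0$, let
$$\kappa_1(\rho)=b_1+w_1\rho,\qquad \kappa_{i+1}(\rho)=b_{i+1}+w_{i+1}\,\mathbb E[\varphi(U)\varphi(V)].$$
Here $(U,V)$ is centered Gaussian with variances $q_i:=\kappa_i(1)$ and covariance $\kappa_i(\rho)$. The NNGP of depth $L\ge2$ is the centered Gaussian process on $\mathbb S^d$ with covariance $\kappa_L(\langle x,x'\rangle)$.

**Assumption 2 (Activation).** The function $\varphi$ is continuous. On each of $(-\infty,0]$ and $[0,\infty)$ it is $C^\infty$, with polynomially bounded derivatives. Some derivative jumps at zero. The smallest order $s\ge1$ of such a derivative is the *smoothness* of $\varphi$.

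ReLU, LeakyReLU and SELU have $s=1$, and the standard ELU has $s=2$.

**Dot-product kernels.** The kernel $\kappa(\langle x,x'\rangle)$ acts on spherical harmonics of degree $\ell$ by an eigenvalue $\mu_\ell$, which has multiplicity $N_\ell\asymp(1+\ell)^{d-1}$. For an orthonormal basis $(Y_{\ell m})_m$, let $Z_\ell(x,x')=\sum_mY_{\ell m}(x)Y_{\ell m}(x')$. Then $Z_\ell(x,x)=N_\ell$.

**Bayesian depth selection.** We draw a continuous sample path $f$ of the NNGP and observe
$$y_i=f(x_i)+\sigma\xi_i,\qquad i=1,2,\dots$$
The $x_i$ are uniform, the $\xi_i$ are standard normal, and all are independent of each other and of $f$. The noise level $\sigma\ge0$ is known. Let $\mathbb P_\kappa$ be the law of the whole data sequence.

We give every depth $L\ge2$ positive prior probability. Given $L$, the variances follow one of three models.

- *Layerwise:* $(w_i,b_i)_{i\le L}$ has a positive density on $(0,\infty)^{2L}$.
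- *Tied:* $w_i=w$ and $b_i=b$, where $(w,b)$ has a positive density on $(0,\infty)^2$.
- *Bias-free:* $b_i=0$, and the $w_i$ have an arbitrary prior.

Let $\mathbb M_L$ be the law of the data given $L$. The posterior probability $p_n(L)$ after $n$ observations is a bounded martingale, so it has an almost sure limit $p_\infty(L)$.

**Definition 3.** The depth $L$ is *recovered* if $p_\infty(L)=1$ holds $\mathbb M_L$-almost surely.

By Lemma C.1, this means that $\mathbb M_L$ is singular to $\mathbb M_{L'}$ for every $L'\ne L$. If it fails, no test can separate $L$ from all other depths with vanishing error.

## 3 THE IDENTIFIABILITY OF DEPTH

We first define the quantities that the data determine.

**Definition 4 (Boundary coefficients).** A function $\kappa:[-1,1]\to\mathbb R$ has *order $s$* if both maps $z\mapsto\kappa(\pm(1-2z^2))$ are $C^\infty$ on $[0,1)$ and their Taylor series at zero contain no odd power below $z^{2s+1}$. We write $a_j^\pm$ for the coefficient of $z^{2s+2j+1}$, and $a_j:=a_j^+$.

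An NNGP kernel with positive bias variances has order $s$, with $a_0\ne0$ and all $a_j^-=0$ (Lemma B.2). Its coefficients can be computed from the recursion (1) below.

**Theorem 5 (Equivalence of neural priors).** Let $\kappa,\kappa'$ be NNGP kernels with positive bias variances, whose activations satisfy Assumption 2 with smoothness $s$ and $s'$. Their depths, activations and variances may differ. If
$$s=s'\quad\text{and}\quad a_j(\kappa)=a_j(\kappa')\ \text{ for }0\le j\le k,$$
then $\mathbb P_\kappa$ and $\mathbb P_{\kappa'}$ are equivalent. Otherwise they are mutually singular.

**Theorem 6 (Main result).** Let $\varphi(x)=\max\{x,\alpha x\}$ with rational $\alpha\in[0,1)$, and let $L\ge2$.

i) In the layerwise model, $L$ is recovered if and only if $d\ge4L$. If $d<4L$, then $p_\infty(L')>0$ for every $L'>L$, $\mathbb M_L$-almost surely.

ii) In the tied model, $L$ is recovered if and only if $d\ge8$.

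iii) In the bias-free model, $L$ is recovered for every $d\ge1$.

The obstruction in i) also occurs for other activations.

**Theorem 7 (General activations).** Consider the layerwise model under Assumption 2.

i) At most $\lfloor d/4\rfloor$ depths are recovered.

ii) Suppose that $s=1$ and that $\varphi'(0+)$ and $\varphi'(0-)$ are rational. If $d<4L$, then $p_\infty(L')>0$ for every $L'>L$, $\mathbb M_L$-almost surely.

**Remark 8.** The thresholds do not depend on the prior densities or on the noise level. In particular, the negative statements hold for $\sigma=0$, where the data determine $f$ everywhere. Rationality is used only to ensure that a certain rational multiple of $1/\pi$ is transcendental.

**Example 9 (A deep network and its shallow twin).** Take the tied ReLU network with $L=3$ and $(w,b)=(2,1)$. Equations (5) and (6) below give $a_1/a_0\approx0.0798$. Solving these equations at depth $2$ gives a tied network with $(w,b)\approx(2.61,0.66)$ and exactly the same $a_0,a_1$. For $d\le7$, no amount of data distinguishes the two networks with certainty.

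## 4 PROOF SKETCH FOR THE MAIN THEOREM

A change in $a_j$ changes $\mu_\ell$ by a relative amount of order $\ell^{-2j}$. The total information about this change is of order $\sum_\ell\ell^{d-1-4j}$, which diverges exactly when $j\le k$. This explains Theorem 5.

It remains to understand which coefficient vectors each depth produces. We write $\kappa_L(1-2z^2)=q_L-2A\,v_L(z)$, where
$$v_1=z^2,\qquad v_{i+1}=\varepsilon_i^{-2}\,g_{q_i}\big(\varepsilon_i\sqrt{v_i}\big). \tag{1}$$
Here $g_q(z)=z^2+O(z^3)$ is determined by the activation, $A$ is an amplitude, and $\varepsilon_i$ measures the nonlinearity of layer $i$. For ReLU, $g_q$ does not depend on $q$, which leaves $L$ parameters $(A,\varepsilon_1,\dots,\varepsilon_{L-1})$.

The coefficients are polynomials in these parameters and in a rational multiple $c$ of $1/\pi$. To first order in $c$, they are multiples of odd power sums of the $\varepsilon_i$, whose Jacobian is nonzero. Since $c$ is transcendental, the higher-order terms cannot cancel this Jacobian identically. Depth $L$ therefore fills a set of dimension $\min\{L,k+1\}$. An extra layer is visible exactly when it increases this dimension, that is, when $L\le k$.

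Counting dimensions does not suffice in the tied model, where every depth produces a surface. For $d\ge8$, we separate these surfaces by parity. Almost every point produced at depth $L$ has an odd number of preimages under an extension of the depth-$L$ coefficient map. Almost every point produced at another depth has an even number.

Without biases, the kernel also has a singularity at $\rho=-1$, and the ratio $a_0^-/a_0^+$ determines the depth.

## 5 RATES OF ESTIMATION

For $0\le j\le k$, let
$$r_{n,j}=\begin{cases}n^{-(d-4j)/(d+2s+1)},&4j<d,\\ 1/\log n,&4j=d.\end{cases}$$

**Theorem 10.**

i) There are estimators $\hat a_j^\pm$, depending only on $d$, $s$ and the first $n$ observations, such that $\mathbb E(\hat a_j^\pm-a_j^\pm)^2\lesssim r_{n,j}$ for every covariance $\kappa$ of order $s$ and every $j\le k$.

ii) Let $\varphi$ be as in Theorem 6, let $\sigma>0$, and let $j\le\min\{k,L-1\}$. For almost every variance vector in $(0,\infty)^{2L}$ and every sufficiently small neighborhood $O$ of it,
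$$\inf_{\hat a}\ \sup_{O}\ \mathbb E(\hat a-a_j)^2\asymp r_{n,j}.$$

Part i) is proven in Appendix A and part ii) in Appendix G.

## 6 IMPLICATIONS

**Deep vs. shallow priors.** For $d\le3$, only $a_0$ matters, and $a_0$ is proportional to $w_L$ with a sign determined by $s$. Any two networks with biases and the same smoothness thus become equivalent after rescaling one output variance. Their predictive laws for all future observations then merge in total variation (Blackwell and Dubins, 1962). For $d\ge8$, in contrast, the shallow ReLU model is singular to every deeper one, although the RKHSs agree.

**Tuning variances.** Giving each layer its own variances can destroy the consistency of depth selection. On $\mathbb S^{16}$, tied variances allow every ReLU depth to be recovered. Layerwise variances allow only $L=2,3,4$.

**Sample size.** Identifiable coefficients can still be expensive to learn. In the setting of Theorem 10 ii), estimating $a_j$ to accuracy $\delta$ in dimension $d=4j$ requires $\exp(\Theta(\delta^{-2}))$ samples.

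## 7 RELATED WORK

**Neural kernels.** Cho and Saul (2009) computed the ReLU kernel, and Daniely et al. (2016) expressed deep kernels through dual activations. Bietti and Bach (2021) derived eigenvalue decay from expansions at $\rho=\pm1$. Holzmüller and Schölpple (2026) obtained such expansions for piecewise smooth activations and propagated them through compositions. We use their formula for the leading singular term. These works determine the RKHS, but not the equivalence class of the prior. Araújo and Gonçalves (2026) study identifiability for limits of networks with one hidden layer. We know of no earlier result that decides when depth is identifiable from one NNGP sample path.

**Equivalence of Gaussian measures.** Identifiability on a fixed domain is a classical topic in spatial statistics (Stein, 1999), and spectral criteria on spheres are given by Arafat et al. (2018). The variance and range of a Matérn process cannot be separated for $d\le3$ (Zhang, 2004). Anderes (2010) separated them for $d>4$ by estimating the second irregular term of the covariance. Theorem 5 applies this mechanism to all irregular terms of a neural kernel. The main new step is the comparison of the coefficient maps of different depths.

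**Other tools.** Deducing posterior consistency from measurability goes back to Doob (1949). Our estimator is a U-statistic of the kind used for quadratic functionals (Laurent, 1996). Lemma E.1 is an instance of a known parity principle in real algebraic geometry (see McCrory and Parusiński, 1997). We prove the form that we need.

## 8 CONCLUSION

A sample path of an infinitely wide network with biases determines the smoothness of its activation and $\lfloor d/4\rfloor+1$ further numbers. For ReLU networks, we have found exactly when these numbers determine the depth.

**Possible extensions.** For other activations, Lemma D.1 reduces the exact layerwise threshold to a rank computation, which we have not carried out for ELU or SELU. We also do not treat smooth activations, finite widths, or inputs of varying norm. The thresholds may differ in these settings.

## A BOUNDARY COEFFICIENTS

### A.1 Eigenvalues

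For non-integer $\gamma>0$, Rodrigues' formula and the beta integral show that $((1-\rho)/2)^\gamma$ has eigenvalues
$$e_\ell(\gamma)=\frac{\Gamma(d)\,\Gamma(\gamma+d/2)}{\Gamma(d/2)\,\Gamma(-\gamma)}\cdot\frac{\Gamma(\ell-\gamma)}{\Gamma(\ell+\gamma+d)}\sim C_{d,\gamma}\,\ell^{-d-2\gamma},\qquad C_{d,\gamma}\ne0.$$
Replacing $\rho$ by $-\rho$ multiplies them by $(-1)^\ell$.

**Lemma A.1.** If $\kappa$ has order $s$, then for every $J\ge0$,
$$\mu_\ell=\sum_{j=0}^J\big(a_j^++(-1)^\ell a_j^-\big)\,e_\ell(s+j+\tfrac12)+O\big((1+\ell)^{-d-2s-2J-3}\big). \tag{2}$$
The constant is controlled by finitely many derivatives of $\kappa(\pm(1-2z^2))$ on $[0,3/4]$. Positive definiteness is not required.

*Proof.* Fix an integer $M$ with $2M\ge d+2s+2J+3$. Subtract from $\kappa$ the terms $a_j^\pm((1\mp\rho)/2)^{s+j+1/2}$ for $j\le2M$. At either endpoint, the remainder is a smooth function of $z$ whose odd Taylor coefficients vanish through order $4M+1$. It is therefore a $C^{2M}$ function of $z^2$, and so belongs to $C^{2M}[-1,1]$ as a function of $\rho$.

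Applying the spherical Laplacian $M$ times to the remainder gives a bounded kernel. Hence its eigenvalues are $O((1+\ell)^{-2M})$. The subtracted terms with $j>J$ are absorbed by the error in (2). ∎

### A.2 Proof of Theorem 10 i)

**Step 1: A variance bound.** Define
$$T_\ell=\frac1{n(n-1)}\sum_{i\ne i'}y_iy_{i'}Z_\ell(x_i,x_{i'}).$$
Given $f$, its mean is $\sum_m\langle f,Y_{\ell m}\rangle^2$, so $\mathbb ET_\ell=N_\ell\mu_\ell$. For finitely supported weights, let $T=\sum\beta_\ell T_\ell$, and let $W=\sum\beta_\ell Z_\ell$, viewed also as an integral operator. Then $\operatorname{Var}\mathbb E[T\mid f]=2\sum\beta_\ell^2N_\ell\mu_\ell^2$. The variance formula for U-statistics gives
$$\mathbb E\operatorname{Var}(T\mid f)\le\frac4n\,\mathbb E\big[y_1^2\,(Wf)(x_1)^2\big]+\frac2{n(n-1)}\,\mathbb E\big[y_1^2y_2^2\,W(x_1,x_2)^2\big].$$
Condition on the inputs and use $\mathbb E[X^2Y^2]\le3\,\mathbb EX^2\,\mathbb EY^2$ for centered jointly Gaussian variables. The two expectations are then $O(\sum\beta_\ell^2N_\ell\mu_\ell)$ and $O(\sum\beta_\ell^2N_\ell)$. Therefore
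$$\operatorname{Var}T\lesssim\sum_\ell\beta_\ell^2N_\ell(\mu_\ell+1/n)^2 .$$

Put $\Lambda_n=n^{1/(d+2s+1)}$ and $X_\ell=T_\ell/(N_\ell e_\ell(s+\frac12))$. For $1\le\ell\le\Lambda_n$, we have $\mu_\ell+1/n\lesssim|e_\ell(s+\frac12)|$. Thus, for weights supported in this range,
$$\operatorname{Var}\sum_\ell\beta_\ell X_\ell\lesssim\sum_\ell\beta_\ell^2\,\ell^{1-d}. \tag{3}$$

**Step 2: Separating the coefficients.** Fix a parity, and let $\bar a_j=a_j^++(-1)^\ell a_j^-$ for $\ell$ of that parity. Take $\Lambda$ with $2^{k+1}\Lambda\le\Lambda_n$. For $0\le i\le k$, let $\bar X_i$ be the average of $X_\ell$ over the $\ell\in[2^i\Lambda,2^{i+1}\Lambda)$ of that parity. By (2),
$$\mathbb E\bar X_i=\sum_{j=0}^kB_{ij}(\Lambda)\,\Lambda^{-2j}\bar a_j+O(\Lambda^{-2k-2}).$$
The matrix $B(\Lambda)$ is known, and $B_{ij}(\Lambda)\to C_j4^{-ij}$ with $C_j\ne0$ as $\Lambda\to\infty$. The limit is a Vandermonde matrix with rescaled columns, so $B(\Lambda)^{-1}$ is bounded for $\Lambda\ge\Lambda_0(d,s)$.

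The estimator $\Lambda^{2j}(B(\Lambda)^{-1}\bar X)_j$ of $\bar a_j$ has bias $O(\Lambda^{2j-2k-2})$. It puts weights $O(\Lambda^{2j-1})$ on $O(\Lambda)$ degrees, so its variance is $O(\Lambda^{4j-d})$ by (3). Since $4k+4>d$, the squared bias is smaller. If $4j<d$, choosing $\Lambda=2^{-k-1}\Lambda_n$ gives the claimed rate.

**Step 3: The case $4j=d$.** Here $j=k$. Average the estimators over the $M\asymp\log n$ admissible scales $\Lambda=2^{(k+1)m}\Lambda_0$, $m\ge0$. They use disjoint sets of degrees, so (3) gives variance $O(1/M)$. Their biases are summable, so the average has bias $O(1/M)$.

In both cases, the half-sum and half-difference over the two parities estimate $a_j^+$ and $a_j^-$. ∎

The risks are summable along $n=2^{m^2}$, so the estimators converge almost surely along this subsequence. We record the consequence.

**Corollary A.2.** For each $s$, there is a measurable function of the data that equals $(a_j^\pm)_{j\le k}$ almost surely under every $\mathbb P_\kappa$ with $\kappa$ of order $s$.

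## B NEURAL KERNELS

### B.1 General activations

Let $U,V$ be centered Gaussian with variance $q$ and correlation $1-2z^2$. Define
$$\chi(q)=\mathbb E\varphi'(U)^2>0,\qquad g_q(z)=\frac{\mathbb E(\varphi(U)-\varphi(V))^2}{4q\chi(q)} .$$

We use the following part of the theorem of Holzmüller and Schölpple (2026) on the boundary behavior of dual activations. If $\varphi$ satisfies Assumption 2 and $X,Y$ are standard normal with correlation $1-t$, then as $t\downarrow0$,
$$\mathbb E[\varphi(X)\varphi(Y)]=p(t)+(-1)^{s+1}C_s\big(\varphi^{(s)}(0+)-\varphi^{(s)}(0-)\big)^2t^{s+1/2}+o(t^{s+1/2}),$$
where $p$ is a polynomial and $C_s>0$.

**Lemma B.1.** The function $g_q$ is $C^\infty$ on $[0,1)$ and positive on $(0,1)$, and $g_q(z)=z^2+O(z^3)$. Its Taylor coefficients at zero are analytic in $q>0$. Its first odd term is $(-1)^s\gamma(q)z^{2s+1}$ with $\gamma(q)>0$.

*Proof.* With $z=\sin(\theta/2)$, polar coordinates give
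$$\mathbb E[\varphi(U)\varphi(V)]=\int_0^\infty\frac{r\,e^{-r^2/(2q)}}{2\pi q}\int_{-\pi/2}^{3\pi/2}\varphi(r\cos\psi)\,\varphi(r\cos(\psi-\theta))\,d\psi\,dr. \tag{4}$$
Split the inner integral at $\theta-\pi/2$, $\pi/2$ and $\theta+\pi/2$. On each piece, both arguments of $\varphi$ have constant sign. Each piece is therefore $C^\infty$ in $\theta\in[0,\pi]$, with derivatives bounded polynomially in $r$. This proves smoothness in $z$ and analyticity of the coefficients in $q$.

Positivity holds because $(U,V)$ has full support and $\varphi$ is continuous and not constant. Writing $U,V=\sqrt q(\sqrt{1-z^2}\,X\pm zY)$ with independent standard normal $X,Y$, dominated convergence gives $g_q(z)/z^2\to1$. The last claim is the cited theorem applied to $\varphi(\sqrt q\,\cdot)$. ∎

Put $A_1=w_1$, $A_{i+1}=w_{i+1}\chi(q_i)A_i$, $A=A_L$ and $\varepsilon_i=\sqrt{A_i/q_i}$. Define $v_i$ by $\kappa_i(1-2z^2)=q_i-2A_iv_i(z)$. The correlation at layer $i$ is then $1-2\varepsilon_i^2v_i$, and Definition 1 becomes the recursion (1).

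**Lemma B.2.** If all $b_i>0$, then $\kappa_L$ has order $s$, all $a_j^-$ vanish, and
$$a_0=2(-1)^{s+1}A\sum_{i<L}\gamma(q_i)\varepsilon_i^{2s-1}\ne0 .$$
Moreover, $\mu_\ell\asymp(1+\ell)^{-d-2s-1}$ for all $\ell\ge0$.

*Proof.* Positive biases keep all correlations above $-1$, so $\varepsilon_i\sqrt{v_i}<1$. By (1) and induction, $v_i/z^2$ is smooth and positive on $[0,1]$. Hence $\kappa_L$ is smooth in $\rho$ at $-1$, so there are no odd terms at that endpoint.

If $v_i$ has no odd term below $z^{2s+1}$, then $v_i^m$ has none below $z^{2s+3}$ for integers $m\ge2$. Thus (1) creates no odd term below $z^{2s+1}$, and it adds $(-1)^s\gamma(q_i)\varepsilon_i^{2s-1}$ to the coefficient of $z^{2s+1}$. This gives the order and $a_0$.

The eigenvalue estimate for large $\ell$ now follows from (2). The power series of $\kappa_L$ has nonnegative coefficients (Daniely et al., 2016). The kernel $\rho^m$ has a positive eigenvalue at degree $\ell$ exactly when $m-\ell$ is even and nonnegative. So $\mu_{\ell+2}>0$ implies $\mu_\ell>0$, and all eigenvalues are positive. ∎

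### B.2 Piecewise linear activations

Let $\varphi(x)=\alpha_\pm x$ for $\pm x\ge0$, with distinct rational slopes. Then $\chi=(\alpha_+^2+\alpha_-^2)/2$. The formula of Cho and Saul (2009) gives $\mathbb E[\varphi(U)\varphi(V)]=q\chi\,C(\cos\theta)$, where
$$C(\cos\theta)=\cos\theta+\frac\lambda\pi(\sin\theta-\theta\cos\theta),\qquad\lambda=\frac{(\alpha_+-\alpha_-)^2}{\alpha_+^2+\alpha_-^2}.$$
Consequently, for every $q$,
$$g_q(z)=z^2-3c\int_0^zy\arcsin y\,dy=z^2-c\sum_{j\ge0}\eta_jz^{2j+3},\qquad c=\frac{4\lambda}{3\pi}.$$
The number $c$ is transcendental. The $\eta_j$ are positive rationals, starting with $1,\frac1{10},\frac9{280}$.

By induction in (1),
$$a_j=2cA\,P_j(c,\varepsilon),\qquad P_j(0,\varepsilon)=\eta_j\sum_{i<L}\varepsilon_i^{2j+1}, \tag{5}$$
where $P_j$ is a polynomial with rational coefficients that is homogeneous of degree $2j+1$ in $\varepsilon$.

To compute the first two, write $v_i=z^2-\beta_3z^3+\beta_4z^4-\beta_5z^5+\cdots$. One step of (1) increases $\beta_3,\beta_4,\beta_5$ by
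$$c\varepsilon_i,\qquad\tfrac32c\varepsilon_i\beta_3,\qquad c\varepsilon_i\big(\tfrac32\beta_4+\tfrac38\beta_3^2\big)+\tfrac1{10}c\varepsilon_i^3 .$$
Summing these increments gives
$$P_0=\sum_i\varepsilon_i,\qquad P_1=\frac1{10}\sum_i\varepsilon_i^3+c^2\Big(3\sum_{h<i<m}\varepsilon_h\varepsilon_i\varepsilon_m+\frac38\sum_{i<m}\varepsilon_i^2\varepsilon_m\Big). \tag{6}$$

## C EQUIVALENCE AND POSTERIOR LIMITS

*Proof of Theorem 5.* Assume $s\le s'$, so that both kernels have order $s$. If $s<s'$, their coefficients of $z^{2s+1}$ differ by Lemma B.2. Hence Corollary A.2 gives singularity whenever the stated condition fails.

If the condition holds, then (2) and Lemma B.2 give $\mu'_\ell/\mu_\ell-1=O((1+\ell)^{-2k-2})$. Since $4k+4>d$,
$$\sum_\ell N_\ell(\mu'_\ell/\mu_\ell-1)^2<\infty .$$
The harmonic coefficients of $f$ are independent centered Gaussians with positive variances. By the theorem of Kakutani (1948), convergence of this series makes the two laws of $f$ equivalent. The conditional law of the data given $f$ is the same in both cases, so the data laws are equivalent too. ∎

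Write $I=(a_0,\dots,a_k)$.

**Lemma C.1.**

(a) $L$ is recovered if and only if $\mathbb M_L\perp\mathbb M_{L'}$ for all $L'\ne L$. If $\mathbb M_L\ll\mathbb M_{L'}$, then $p_\infty(L')>0$ holds $\mathbb M_L$-almost surely.

(b) Consider two priors on positive variances, for the same activation and possibly different depths. Let $\nu,\nu'$ be the laws of $I$ and $\mathbb M,\mathbb M'$ the laws of the data. Then $\nu\perp\nu'$ implies $\mathbb M\perp\mathbb M'$, and $\nu\ll\nu'$ implies $\mathbb M\ll\mathbb M'$.

*Proof.* (a) Let $\pi_L$ be the prior probabilities. By martingale convergence, $p_\infty(L)$ is the density of $\pi_L\mathbb M_L$ with respect to $\sum_{L'}\pi_{L'}\mathbb M_{L'}$. These densities sum to one, and both claims follow.

(b) The first claim follows from Corollary A.2. For the second, let $\mathbb M'(B)=0$. There is a $\sigma$-compact set $K$ of full measure for the second prior on which $\mathbb P_{\kappa'}(B)=0$. The set $I(K)$ is Borel and has full $\nu'$-measure, hence full $\nu$-measure. So almost every kernel under the first prior shares its value of $I$ with a kernel from $K$. Theorem 5 gives $\mathbb M(B)=0$. ∎

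From now on, $\nu_L$ denotes the law of $I$ at depth $L$.

## D LAYERWISE VARIANCES

The map $(w_i,b_i)_{i\le L}\mapsto(A_i,q_i)_{i\le L}$ is a diffeomorphism onto its image, since the variances can be solved for successively. The vector $I$ depends only on
$$\vartheta=(A,q_1,\varepsilon_1,\dots,q_{L-1},\varepsilon_{L-1}).$$
The conditions $b_i>0$ show that $\vartheta$ ranges over the open set $\Theta_L\subset(0,\infty)^{2L-1}$ given by
$$\varepsilon_1<1,\qquad\varepsilon_{i+1}^2<\varepsilon_i^2\,\frac{q_i\chi(q_i)}{\mathbb E\varphi(\sqrt{q_i}X)^2}\quad(i\le L-2),$$
with $X$ standard normal. The prior law of $\vartheta$ is equivalent to Lebesgue measure on $\Theta_L$.

By (1) and Lemma B.1, the map $I_L:\vartheta\mapsto I$ is polynomial in $(A,\varepsilon)$ with coefficients analytic in $q$. We extend it to all real $\varepsilon_i$. A layer with $\varepsilon_i=0$ acts as the identity, so
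$$I_{L+1}(\vartheta,q,0)=I_L(\vartheta). \tag{7}$$
Let $D_L$ be the maximal rank of the differential of $I_L$. By analyticity, it is attained on an open set of full measure. By (7) and $a_0\ne0$,
$$1\le D_L\le D_{L+1}\le k+1 .$$

**Lemma D.1.** Let $L<L'$. If $D_L<D_{L'}$, then $\nu_L\perp\nu_{L'}$. If $D_L=D_{L'}$, then $\nu_L\ll\nu_{L'}$.

*Proof.* By the constant rank theorem, $\nu_L$ is carried by countably many $D_L$-dimensional submanifolds and is absolutely continuous with respect to $D_L$-dimensional Hausdorff measure. This proves the first claim.

For the second, it suffices by transitivity to treat $L'=L+1$. Let $\vartheta\in\Theta_L$ be a point of maximal rank $D=D_L=D_{L+1}$. By (7), $I_{L+1}$ has constant rank $D$ near $(\vartheta,1,0)$. It is therefore a submersion there onto a $D$-dimensional manifold $S$. Its differential in the $\vartheta$-directions is already onto the tangent space of $S$.

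For small $\varepsilon>0$, the implicit function theorem gives $\tilde\vartheta$ near $\vartheta$ with $I_{L+1}(\tilde\vartheta,1,\varepsilon)=I_L(\vartheta)$. The point $(\tilde\vartheta,1,\varepsilon)$ lies in $\Theta_{L+1}$, and $I_{L+1}$ is a submersion onto $S$ at this point. Hence, in a neighborhood of $I_L(\vartheta)$, every $\nu_{L+1}$-null set has zero volume in $S$. Its preimage under $I_L$ is then null in a neighborhood of $\vartheta$. Countably many such neighborhoods cover almost all of $\Theta_L$. ∎

**Lemma D.2.** For the activations of Appendix B.2, the Jacobian determinant of $(a_0,\dots,a_{L-1})$ with respect to $(A,\varepsilon_1,\dots,\varepsilon_{L-1})$ is not identically zero. Consequently, $D_L=\min\{L,k+1\}$.

*Proof.* The Jacobian determinant of $(AP_j)_{j<L}$ is a polynomial in $(c,A,\varepsilon)$ with rational coefficients. Since $c$ is transcendental, it suffices to show that this polynomial is nonzero when $c$ is treated as a variable. We evaluate it at $c=0$ and $A=1$.

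By (5), a linear dependence among its rows gives a nonzero odd polynomial $Q$ of degree at most $2L-1$ with
$$Q'(\varepsilon_i)=0\quad(i<L),\qquad\sum_{i<L}Q(\varepsilon_i)=0 .$$
If the $\varepsilon_i$ are distinct and positive, the first conditions force $Q'(y)$ to be a nonzero multiple of $\prod_i(\varepsilon_i^2-y^2)$. The last condition then reads
$$\sum_{m<L}\int_0^{\varepsilon_m}\prod_{i<L}(\varepsilon_i^2-y^2)\,dy=0 .$$
The left side is positive at $\varepsilon=(1,\dots,1)$, and hence at nearby points with distinct coordinates. The determinant is nonzero at these points.

Finally, $I_L$ does not depend on $q$, so its rank is at most $L$. ∎

*Proof of Theorem 6 i).* If $d\ge4L$, then $L\le k$, so $D_L=L$ differs from $D_{L'}$ for every $L'\ne L$. If $d<4L$, then $D_{L'}=k+1$ for all $L'\ge L$. Lemmas D.1 and C.1 give the claim in both cases. ∎

*Proof of Theorem 7.* i) By Lemmas D.1 and C.1, a recovered depth satisfies $D_L<D_{L+1}$. A nondecreasing sequence in $\{1,\dots,k+1\}$ increases at most $k$ times.

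ii) As $q\to0$, the function $(\varphi(\sqrt q\,x)-\varphi(0))/\sqrt q$ converges to the piecewise linear activation with slopes $\varphi'(0\pm)$. All derivatives converge on both half-lines, with polynomial bounds that are uniform for $q\le1$. By (4), the Taylor coefficients of $g_q$ converge to those in Appendix B.2.

A nonzero minor from Lemma D.2 therefore remains nonzero when all $q_i$ are small. This gives $D_L\ge\min\{L,k+1\}$. For $d<4L$, we again have $D_{L'}=k+1$ for all $L'\ge L$, and conclude as before. ∎

## E TIED VARIANCES

We call a map *Nash* if it is analytic and semialgebraic. We use standard facts on dimension, fibers and Puiseux parametrizations of semialgebraic sets (Bochnak et al., 1998).

**Lemma E.1 (Parity).** Let $\mathcal U,\mathcal U'\subset\mathbb R^2$ be connected open semialgebraic sets, and let $\Omega\subset\mathbb R^3$ be open. Let $F:\mathcal U\to\Omega$ and $F':\mathcal U'\to\Omega$ be Nash maps of generic rank two, with $F$ proper. Then $\#F^{-1}(F'(p))$ is finite and has the same parity for almost every $p\in\mathcal U'$.

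*Proof.* The values with infinite fiber under $F$ form a semialgebraic set of dimension at most one. Its preimage under $F'$ has empty interior, because $F'$ has generic rank two. So the count is finite and locally constant outside a relatively closed semialgebraic set $Z$ of dimension at most one.

Any two points of $\mathcal U'\setminus Z$ can be joined by a polygonal path that meets $Z$ finitely often and has no vertex in $Z$. It therefore suffices to consider a segment $p(r)$, $|r|<1$, that meets $Z$ only at $r=0$. Let
$$\mathcal C=\{(r,x):F(x)=F'(p(r))\}.$$
For small $r>0$, the points of $\mathcal C$ over $r$ and $-r$ lie on finitely many semialgebraic half-branches, one point on each. By properness, every half-branch converges to a point of $\{0\}\times\mathcal U$.

Each half-branch has a primitive Puiseux parametrization, which is an injective analytic arc through its limit point. The equations defining $\mathcal C$ are analytic, so the other half of this arc also lies in $\mathcal C$. The coordinate $r$ does not vanish identically on it, so it is another of our half-branches. This pairs the half-branches without fixed points. The counts at $r$ and $-r$ thus have an even sum. ∎

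*Proof of Theorem 6 ii).* Put $t=w\chi$, $u=b/w$ and $S_i(t)=\sum_{m=0}^{i-1}t^{-m}$. Since $q_{i+1}=b+tq_i$, we have
$$A=t^L/\chi,\qquad\varepsilon_i=(1+uS_i(t))^{-1/2}.$$
Up to the factor $2c/\chi$, which does not depend on $L$, the vector $(a_0,a_1,a_2)$ equals
$$F_L(t,u)=t^L(P_0,P_1,P_2).$$
Networks correspond to $u>0$. We extend $F_L$ to a Nash map on the connected set
$$\mathcal U_L=\{(t,u):t>0,\ u>-1/S_{L-1}(t)\}.$$
Denote its coordinates by $(X_0,X_1,X_2)$, and let
$$\bar F_L=(X_0,X_1),\qquad E=X_1/X_0,\qquad R=X_0X_2/X_1^2 .$$

**Step 1: Properness.** Let $M=\max_i\varepsilon_i$. By (6), $X_0\asymp t^LM$ and $E\asymp M^2$, with constants depending only on $L$ and $c$. If $\bar F_L$ stays in a compact subset of $(0,\infty)^2$, then $t$ and $M$ stay in compact subsets of $(0,\infty)$. This bounds $u$ from above and keeps $1+uS_{L-1}$ away from zero. Hence $\bar F_L$ is proper into $(0,\infty)^2$, and $F_L$ is proper into $(0,\infty)^2\times\mathbb R$.

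If $u\le0$, then all $\varepsilon_i\ge1$, and (6) gives $E\ge1/10$. Thus
$$E<1/10\quad\Longrightarrow\quad u>0. \tag{8}$$

**Step 2: Small amplitudes.** Fix $L\ne L'$ and a nondegenerate compact interval $J\subset(0,1/(40\max\{L,L'\}))$. Consider a point of $\mathcal U_L$ with $X_0<\delta$ and $E\in J$. By (8), $u>0$, so $M=\varepsilon_1$. Since $\varepsilon_1^2/(10L)\le E\lesssim\varepsilon_1^2$, we have $\varepsilon_1\in[\varepsilon_*,1/2]$ for a constant $\varepsilon_*>0$, which we take smaller than $\sqrt{10\min J}$. It follows that $t^L\lesssim\delta$.

Use the coordinates $\tau=\sqrt t$ and $\varepsilon_1$, so that $u=\varepsilon_1^{-2}-1$. Then
$$\varepsilon_i=\tau^{i-1}\Big(\tau^{2(i-1)}+u\sum_{m=0}^{i-1}\tau^{2m}\Big)^{-1/2}$$
is analytic at $\tau=0$. So is the map
$$(\tau,\varepsilon_1)\mapsto\big(X_0^{1/(2L)},E\big)=\big(\tau P_0^{1/(2L)},\,P_1/P_0\big).$$
On the segment $\{0\}\times[\varepsilon_*,1/2]$, this map equals $(0,\varepsilon_1^2/10)$, and its differential is triangular and invertible. It is therefore a diffeomorphism on a neighborhood of the segment, with an image that contains a neighborhood of $\{0\}\times J$. For small $\delta$, every $(X_0,E)\in(0,\delta)\times J$ thus has exactly one preimage in $\mathcal U_L$, and this preimage satisfies $\tau\asymp X_0^{1/(2L)}$.

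**Step 3: The third coordinate.** The function $R=P_0P_2/P_1^2$ is homogeneous of degree zero in $\varepsilon$. At $\varepsilon=(1,0,\dots,0)$, we have $P_j=\eta_j$ and $R=45/14$. In particular, $R=45/14$ everywhere when $L=2$.

Let $L\ge3$. The derivative $\partial_{\varepsilon_2}\log R$ at $(1,0,\dots,0)$ is a polynomial in $c$ with rational coefficients. Its constant term is $1$ by (5), so it is nonzero. At the preimage from Step 2, $\varepsilon_2\asymp\tau$ and $\varepsilon_i=O(\tau^2)$ for $i\ge3$. Hence
$$|R-45/14|\asymp X_0^{1/(2L)} .$$

The same reasoning applies to $L'$. After decreasing $\delta$, we obtain a nonempty open set $O\subset(0,\infty)^2$ with the following property. Each point of $O$ has exactly one preimage under $\bar F_L$ and exactly one under $\bar F_{L'}$, and the two third coordinates differ. Step 2 also shows that $\bar F_L$ and $\bar F_{L'}$ have generic rank two.

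**Step 4: The case $d\ge8$.** Let $B$ be the semialgebraic set of points with a finite, odd number of preimages under $F_L$. On $\bar F_L^{-1}(O)$, we have $\#F_L^{-1}(F_L(p))=1$. On $\bar F_{L'}^{-1}(O)$, we have $\#F_L^{-1}(F_{L'}(p))=0$.

Apply Lemma E.1 with $F=F_L$, once with $F'=F_L$ and once with $F'=F_{L'}$. It shows that $F_L\in B$ almost everywhere and $F_{L'}\notin B$ almost everywhere. Since $k\ge2$, this gives $\nu_L\perp\nu_{L'}$. By Lemma C.1, $L$ is recovered.

**Step 5: The case $d\le7$.** The proper map $\bar F_{L'}$ has degree one modulo two, by Step 3. It is therefore onto $(0,\infty)^2$. By (8), every point of $G=\{X_1<X_0/10\}$ is attained with $u>0$.

Smooth maps between planar domains send null sets to null sets. So a subset of $G$ that is null for the law of $\bar F_{L'}$ is Lebesgue null. It is then null for the law of $\bar F_L$, since $\bar F_L$ has generic rank two.

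At depth $L$, the event $\{E<1/10\}$ has positive prior probability, because it holds for all large $u$. Since $k\le1$, the law of $I$ conditioned on this event is absolutely continuous with respect to $\nu_{L'}$. By Lemma C.1 (b), a nonzero part of $\mathbb M_L$ is absolutely continuous with respect to $\mathbb M_{L'}$. Hence $L$ is not recovered. ∎

## F NETWORKS WITHOUT BIASES

*Proof of Theorem 6 iii).* Here $\varepsilon_i=1$ and $\kappa_L=A\,C^{\circ(L-1)}$, with $C$ from Appendix B.2 and $\lambda\in(0,1]$. We have $C(1)=1$, $C(-1)=\lambda-1$, and
$$C'(\cos\theta)=1-\lambda\theta/\pi\in(0,1)\qquad(0<\theta<\pi).$$
So $C$ maps $[-1,1)$ into $(-1,1)$, where it is smooth. Substituting $\pi-\theta$ in the formula for $C$ gives
$$C(-(1-2z^2))=(\lambda-1)(1-2z^2)+2c\sum_{j\ge0}\eta_jz^{2j+3}.$$
Together with (1), this shows that $\kappa_L$ has order $1$. Let $\rho_i=C^{\circ i}(-1)\in(-1,1)$. The chain rule and (5) yield
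$$\frac{a_0^-}{a_0^+}=\frac1{L-1}\prod_{i=1}^{L-2}C'(\rho_i).$$
This ratio does not depend on the variances and is strictly decreasing in $L$. By Corollary A.2, $L$ is almost surely a function of the data. Lemma C.1 (a) completes the proof. ∎

## G THE MINIMAX LOWER BOUND

*Proof of Theorem 10 ii).* For positive variances, $\kappa_L(1-2z^2)$ is jointly smooth in the variances and in $z\in[0,1]$. By Lemma A.1, the upper bound in part i) is therefore locally uniform.

By Lemma D.2, $(a_0,\dots,a_j)$ is a submersion at almost every variance vector. Through such a point, choose a smooth curve with parameter $\delta$ along which $a_0,\dots,a_{j-1}$ are constant and $a_j$ increases by $\delta$. The derivative of the kernel along this curve has order $1+j$. Lemmas A.1 and B.2 then give
$$\Delta_\ell:=\mu_\ell(\delta)/\mu_\ell(0)-1=O\big(\delta\,(1+\ell)^{-2j}\big).$$

Condition on the inputs. Let $\Phi_{i,(\ell,m)}=\sqrt{\mu_\ell(0)}\,Y_{\ell m}(x_i)$, and let $\Delta$ be the diagonal operator with entries $\Delta_\ell$. The two covariance matrices of $(y_1,\dots,y_n)$ are
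$$\Sigma=\Phi\Phi^*+\sigma^2\mathrm{Id}\qquad\text{and}\qquad\Sigma+\Phi\Delta\Phi^* .$$
The operator $H=\Phi^*\Sigma^{-1}\Phi$ satisfies $0\preceq H\preceq\mathrm{Id}$ and $H\preceq\sigma^{-2}\Phi^*\Phi$. Since $Z_\ell(x,x)=N_\ell$, the trace of its degree-$\ell$ block is at most $N_\ell\min\{1,n\mu_\ell(0)/\sigma^2\}$.

For small $\delta$, the matrix $B=\Sigma^{-1/2}\Phi\Delta\Phi^*\Sigma^{-1/2}$ has norm at most $1/2$. The Kullback–Leibler divergence between the two laws therefore satisfies
$$\begin{aligned}\tfrac12\big(\operatorname{tr}B-\log\det(\mathrm{Id}+B)\big)&\le\operatorname{tr}B^2=\operatorname{tr}(\Delta H\Delta H)\le\operatorname{tr}(\Delta H\Delta)\\&\lesssim\delta^2\sum_{\ell\ge1}\ell^{d-1-4j}\min\{1,n\ell^{-d-3}\}\lesssim\frac{\delta^2}{r_{n,j}} .\end{aligned}$$
This bound holds for every choice of inputs, and hence after averaging over them.

Take $\delta$ to be a small constant times $\sqrt{r_{n,j}}$. By Pinsker's inequality, the two laws have total variation distance at most $1/2$. Every estimator then errs by at least $\delta/2$ with probability at least $1/4$ under one of them. Its worst-case risk is at least $\delta^2/16\asymp r_{n,j}$. ∎
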